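# Counting the Models of Statistical ALC: Decidable Random-Worlds Reasoning with Negligible Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to compute, up to a polynomial factor, the asymptotic number of $n$-element models of any Statistical $\mathcal{ALC}$ knowledge base. Inverse roles, individuals and Boolean combinations of linear cardinality constraints are allowed. It follows that one can decide whether the fraction of models violating a conclusion is superpolynomially small, and that the proportions in a random model obey a weighted maximum entropy principle. In contrast, whether this fraction merely tends to zero is undecidable already for $\mathcal{ALC}$ TBoxes. The superpolynomial version becomes undecidable if qualified number restrictions are added to our language.

## 1 Introduction

Statistical knowledge supports two kinds of inference. We can ask what holds in *all* finite populations that agree with the statistics, or what holds in *nearly all* large ones. Peñaloza and Potyka [16] introduced Statistical $\mathcal{ALC}$ to study the first question for description logics, and its consistency problem is now known to be ExpTime-complete [2, 5]. The resulting answer intervals are often wide, because one exceptional model is enough to block a conclusion.

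The second question underlies the random-worlds method [3, 9], with which Peñaloza and Potyka contrast their approach. The method treats all models with domain $\{1,\dots,n\}$ as equally likely and lets $n$ grow. For unary knowledge bases, Grove, Halpern and Koller [9] connected it to entropy maximization. They suspected that no such connection survives in the presence of binary predicates, and they showed that the basic questions then become undecidable for first-order logic [10]. Description logics need binary predicates, so neither result tells us whether random-worlds reasoning is possible for them.

We show that it is possible for Statistical $\mathcal{ALC}$, if the error is required to be negligible. Let $P_n(\Phi)$ be the fraction of $n$-element interpretations that satisfy $\Phi$. We compute a modulus such that, on every residue class containing infinitely many model sizes,

$$\log P_n(\Phi)=-qn^2+n\log\rho+\alpha\log^2\frac{n}{\log n}+O(\log n).\tag{1}$$

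Here $q$ and $\alpha$ are rational, $\rho$ is algebraic, and all three can be computed from $\Phi$. We need no assumption on role depth, degrees, acyclicity or the probability bounds. Comparing two such expansions decides whether a conclusion fails with superpolynomially small probability. We also prove that no algorithm decides whether the failure probability tends to zero.

Section 2 defines the reasoning problems. Sections 3 and 4 prove (1), and Section 5 derives the decision procedure and the maximum entropy principle. Section 6 contains the undecidability results.

## 2 Statistical ALC over Random Worlds

Concepts are given by $C::=\top\mid A\mid\neg C\mid C\sqcap C\mid\exists s.C$, where $A$ is a concept name and $s$ is a role name $r$ or its inverse $r^-$. We use the usual semantics and abbreviations. Domains are finite and non-empty, and $[C]$ is the number of elements in $C$.

**Definition 1 (Formulas).** A *formula* is a Boolean combination of inequalities $a_1[C_1]+\dots+a_l[C_l]\ge a_0$ with rational coefficients.

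The conditional $(C\mid D)[\ell,\ell']$ of [16] is the formula $\ell[D]\le[C\sqcap D]\le\ell'[D]$, and the general concept inclusion (GCI) $C\sqsubseteq D$ is $[C\sqcap\neg D]\le0$. Hence finite Statistical $\mathcal{ALC}$ knowledge bases and TBoxes are formulas. We treat an individual name $a$ as a concept name $\{a\}$ and add $[\{a\}]=1$ to the knowledge base. Assertions then become GCIs.

A *random world* of size $n$ is an interpretation with domain $\{1,\dots,n\}$ in which each atomic fact is decided by an independent fair coin. We write $P_n$ for its distribution, so $P_n(\Psi\mid\Phi)$ is the fraction of the $n$-element models of $\Phi$ that satisfy $\Psi$. When conditioning on $\Phi$, we assume that it has arbitrarily large models and let $n$ range over their sizes. Theorem 12 shows that this assumption is decidable.

We consider almost sure entailment and entailment with overwhelming probability.

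**a-Entailment Problem:** Given $\Phi$ and $\Psi$, decide whether $P_n(\Psi\mid\Phi)\to1$.

**o-Entailment Problem:** Given $\Phi$ and $\Psi$, decide whether the error $P_n(\neg\Psi\mid\Phi)$ is *negligible*, that is, $O(n^{-c})$ for every $c$.

Throughout, logarithms are binary. Implicit constants may depend on the formulas under consideration.

*Example 2.* For $\Phi=\{A\sqsubseteq\forall r.\neg A\}$ we have $P_n(\Phi)=2^{-n}\theta(n)$, where

$$\theta(n)=\sum_k\binom nk2^{-k^2},\qquad\log\theta(n)=\tfrac14\log^2\frac n{\log n}+O(\log n).$$

So $q=0$, $\rho=1/2$ and $\alpha=1/4$. In particular, $\Phi$ o-entails $[A]\ge100$, although the error is not exponentially small.

*Example 3.* The flu knowledge base of [16] consists of

$$(\exists\mathsf{has}.\mathsf{fever}\mid\exists\mathsf{has}.\mathsf{flu})[0.9,0.95],\qquad(\exists\mathsf{has}.\mathsf{flu}\mid\top)[0.01,0.03].$$

In every model, a constant fraction of the elements has no successor in $\mathsf{flu}$, and likewise for $\mathsf{fever}$. Each member of these two sets therefore costs a factor $2^{-\Omega(n)}$, and both sets have bounded size up to exponentially small error.

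Given the two sets, the elements choose their successors independently. The second conditional is cheapest for $[\mathsf{flu}]=1$. The first then forces the sets to be disjoint, and it costs another exponential factor unless $1-2^{-[\mathsf{fever}]}\in[0.9,0.95]$, that is, unless $[\mathsf{fever}]=4$. So the proportion of $\exists\mathsf{has}.\mathsf{fever}$ concentrates at $15/16$. Treating the two restrictions as concept names and maximizing entropy would give $0.512$.

Thus sets of vanishing proportion can determine the statistics of the whole domain. Keeping track of these sets is the main difficulty in proving (1).

## 3 Counting with Types

Fix a formula $\Phi$. Let $\mathcal A$ be the set of its concept names and $\mathcal E$ the set of its subconcepts of the form $\exists s.C$. A *type* is a subset of $\mathcal A\cup\mathcal E$, and $T$ is the set of types. Every subconcept $C$ is a Boolean combination of members of $\mathcal A\cup\mathcal E$, which gives a meaning to $\tau\models C$. The *count vector* $x\in\mathbb N^T$ of an interpretation records how many elements have each type. Write $|x|=\sum_\tau x_\tau$.

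A pair $(\sigma,\tau)$ is *forbidden for $s$* if $\tau\models C$ for some $\exists s.C\in\mathcal E\setminus\sigma$, or $\sigma\models C$ for some $\exists s^-.C\in\mathcal E\setminus\tau$. Here $(r^-)^-=r$. The number of forbidden edges is the quadratic form

$$Q(x)=\sum_{\text{role names }r}\ \ \sum_{(\sigma,\tau)\text{ forbidden for }r}x_\sigma x_\tau .$$

For $\exists s.C\in\sigma$, let $W(\sigma,s,C)$ be the set of types $\tau\models C$ such that $(\sigma,\tau)$ is not forbidden for $s$. Let $S$ consist of all $x\in\mathbb N^T$ such that

- $\Phi$ is true when each $[C]$ is read as $\sum_{\tau\models C}x_\tau$, and
- whenever $x_\sigma>0$ and $\exists s.C\in\sigma$, some $\tau\in W(\sigma,s,C)$ has $x_\tau>0$.

This set is definable in Presburger arithmetic.

For $y\in[0,1]^T$, mark each pair $(s,\tau)$ independently with probability $1-y_\tau$. Let $w_\sigma(y)$ be $2^{-|\mathcal A|}$ times the probability that every $\exists s.C\in\sigma$ has a marked pair $(s,\tau)$ with $\tau\in W(\sigma,s,C)$. This is a polynomial in $y$ with rational coefficients. Write $2^{-x}$ for the vector with entries $2^{-x_\tau}$. Choosing one populated witness type for each restriction shows that

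$$w_\sigma(2^{-x})\ge\omega:=2^{-|\mathcal A|-|\mathcal E|}\qquad\text{if }x\in S\text{ and }x_\sigma>0.\tag{2}$$

Let $H$ denote Shannon entropy. For $x\in S$ with $|x|=n$, define

$$\Lambda(x)=nH(x/n)-Q(x)+\sum_{\sigma:\,x_\sigma>0}x_\sigma\log w_\sigma(2^{-x}).$$

**Lemma 4.** *Let $|x|=n\ge2$. The probability that the random world is a model of $\Phi$ with count vector $x$ is $2^{\Lambda(x)+O(\log n)}$ if $x\in S$, and $0$ otherwise.*

*Proof.* There are $2^{nH(x/n)+O(\log n)}$ ways to label the elements with types according to $x$. By induction on concepts, a labelling gives the true types iff

1. the concept names agree with the labels,
2. no edge joins a pair of labels forbidden for its role, and
3. for each element $\delta$ with label $\sigma$ and each $\exists s.C\in\sigma$, some $s$-successor of $\delta$ has its label in $W(\sigma,s,C)$.

So the probability is $0$ for $x\notin S$. Let $x\in S$. The first two conditions hold with probability $2^{-|\mathcal A|n-Q(x)}$. Condition on them, and put $w'_\sigma=2^{|\mathcal A|}w_\sigma(2^{-x})$. We show that the third has probability $2^{O(\log n)}\prod_\sigma(w'_\sigma)^{x_\sigma}$.

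Group the requirements by the pair $(\delta,s)$. Each group is an increasing event in the remaining coins, and the probabilities of the groups of an element with label $\sigma$ multiply to $w'_\sigma$. Increasing events are positively correlated by Harris's inequality [11]. This gives the lower bound.

For the upper bound, call $\tau$ *small* if $x_\tau\le\log n$. Keep only the requirements for which $\sigma$ is not small and all types in $W(\sigma,s,C)$ are small. For distinct pairs $(\delta,s)$, these depend on disjoint sets of coins. If $\sigma$ is not small, each dropped requirement fails with probability at most $1/n$. The kept requirements of such an element thus hold with probability at most $w'_\sigma+|\mathcal E|/n$, which is $w'_\sigma(1+O(1/n))$ by (2). Only $O(\log n)$ elements have a small label, and by (2) omitting their factors changes the product by $2^{O(\log n)}$. ∎

There are only polynomially many count vectors, so it remains to maximize $\Lambda$ over $S$. We first divide $S$ into pieces on which the quadratic term has no cancellations. In the strictly positive case, the following lemma is the simplicial partition criterion of Bundfuss and Dür [6]. We use the fact that a rational quadratic form attains its extrema on a rational polytope at rational points, which can be computed [18].

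**Lemma 5 (Covering Lemma).** *Let $G$ be a rational quadratic form with symmetric bilinear form $B$, and let $G\ge0$ on a rational polytope $\Pi$. One can compute finitely many rational polytopes with union $\Pi$ such that $B(v,v')\ge0$ whenever $v$ and $v'$ lie in the same polytope.*

*Proof.* By bilinearity, it suffices to check the condition on vertices. We use induction on $\dim\Pi$, the case of a point being trivial.

If $G>0$ on $\Pi$, then by compactness $B(v,v')>0$ for all sufficiently close $v,v'\in\Pi$. We subdivide until the condition holds.

Otherwise, take a rational $v\in\Pi$ with $G(v)=0$. For $v'\in\Pi$ and $0<\eta<1$,

$$0\le G((1-\eta)v+\eta v')=2\eta(1-\eta)B(v,v')+\eta^2G(v').$$

Letting $\eta\to0$ gives $B(v,v')\ge0$. Cover the facets of $\Pi$ by induction, and take the convex hull of each piece with $v$. ∎

A *cell* is a subset of $S$ of the form $b+\mathbb Nv_1+\dots+\mathbb Nv_d$, where $d\ge1$, $b\in\mathbb N^T$, and the *generators* $v_i\in\mathbb N^T$ are non-zero. Cells may overlap, and generators may be linearly dependent.

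**Lemma 6.** *One can compute $M\ge1$ and, for each residue class modulo $M$, a finite family of cells whose union is, up to finitely many vectors, the set of $x\in S$ with $|x|$ in that class. For each non-empty family one can compute a rational $q\ge0$ with the following properties, where $B$ is the bilinear form of $G(x)=Q(x)-q|x|^2$ and $g_{ij}=B(v_i,v_j)$.*

1. *In every cell, $|v_i|=M$ and $2B(v_i,x)\in\mathbb Z$ for all $x\in\mathbb Z^T$.*
2. *In every cell, each $g_{ij}$ is either $0$ or at least $M$.*
3. *In some cell, $g_{ii}=0$ for some $i$.*

*Proof.* Presburger-definable sets are effectively semilinear [8]. So $S$ is a finite union of cells together with a finite set. We may replace a generator $v$ by $\kappa v$ if we replace $b$ by the $\kappa$ base points $b,b+v,\dots,b+(\kappa-1)v$. Call this *scaling*. After scaling, all generators have the same length $|v|=M_0$.

Fix a class modulo $M_0$ that has a cell. Let $q$ be the least value of $Q$ on the polytopes $\operatorname{conv}\{v_i/M_0\}$ of its cells. Then $G$ is non-negative on non-negative combinations of the generators of each cell. Moreover, some cell, with base point $b^*$, has a non-zero $\mathbb N$-combination $v^*$ of its generators with $G(v^*)=0$. Let $v$ be one of its generators.

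For each cell, apply Lemma 5 to $u\mapsto G(\sum_iu_iv_i)$ on the standard simplex. The cones over the pieces cover $\mathbb R_{\ge0}^d$. If such a cone has integer generators $u^1,\dots,u^l$, its integer points are the sums of an $\mathbb N$-combination of the $u^j$ and one of the finitely many integer points of $\sum_j[0,1]u^j$. Mapping back, we obtain cells with all $g_{ij}\ge0$.

Do this for every class. Scale all generators to a common length $M$ that is divisible by $M_0$ and by each $|v^*|$. Add the redundant cells

$$b^*+jv+\mathbb N\,\tfrac{M}{|v^*|}v^*\qquad(0\le j<M/M_0).$$

This ensures property 3 in each class modulo $M$ that has a cell. A final common scaling by $\kappa$ preserves property 3, multiplies $M$ by $\kappa$, and multiplies each $g_{ij}$ by $\kappa^2$. A suitable $\kappa$ gives properties 1 and 2. ∎

## 4 The Asymptotic Number of Models

Fix a residue class with a non-empty family of cells. We describe a point $x=b+\sum_iu_iv_i$ of a cell in two ways. The proportions of the $u_i$ describe its large coordinates, and the numbers $z_i=2^{-u_i}$ describe its small ones. The latter range over the compact set $\mathbb D=\{1,\frac12,\frac14,\dots\}\cup\{0\}$.

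With the convention $0^0=1$, define the rational polynomials

$$y_\tau(z)=2^{-b_\tau}\prod_jz_j^{v_{j\tau}},\qquad c_i(z)=2^{-2B(b,v_i)}\prod_jz_j^{2g_{ij}}\prod_\sigma w_\sigma(y(z))^{v_{i\sigma}}.$$

Intuitively, $c_i(z)$ is the weight of one further copy of $v_i$. Since $y(2^{-u})=2^{-x}$, continuity and (2) give

$$w_\sigma(y(z))\ge\omega\qquad\text{if }z\in\mathbb D^d,\ z_i\le\tfrac12\text{ and }v_{i\sigma}>0.\tag{3}$$

Call $i$ *active* for $z\in\mathbb D^d$ if $z_i=0$ and $c_i(z)>0$. By (3), this means that $z_i=0$ and that $g_{ij}=0$ for all $j$ with $z_j=0$.

The *profile* of a probability vector $\lambda\in\mathbb R^d$ is the distribution $p=\frac1M\sum_i\lambda_iv_i$ on types. If $\lambda$ is supported on active indices, its *weighted entropy* is

$$f(\lambda,z)=H(p)+\frac1M\sum_{i:\,\lambda_i>0}\lambda_i\log c_i(z).$$

We write $p^v=\prod_\tau p_\tau^{v_\tau}$. The next definition captures the critical points of $f(\cdot,z)$ without using logarithms.

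**Definition 7 (State).** A *state* of a cell is a triple $(\lambda,z,R)$, consisting of a probability vector $\lambda$ with profile $p$, a vector $z\in\mathbb D^d$ and a real $R>0$, such that $\lambda_i>0$ implies $z_i=0$ and $c_i(z)=R^Mp^{v_i}$.

In a state, $\lambda$ is supported on active indices. Taking logarithms and averaging with respect to $\lambda$ gives $f(\lambda,z)=\log R$.

**Lemma 8.** *Let $z$ have an active index, let $\lambda$ maximize $f(\cdot,z)$, and put $R=2^{f(\lambda,z)}$. Then $(\lambda,z,R)$ is a state, and $c_i(z)\le R^Mp^{v_i}$ for every active $i$.*

*Proof.* Move $\lambda$ along the segment towards the $i$-th unit vector, where $i$ is active. The one-sided derivative of $f$ at $\lambda$ is $\frac1M\log(c_i(z)/p^{v_i})-\log R$, read as $+\infty$ if $p^{v_i}=0$. By maximality, it is at most $0$. The $\lambda$-average of these derivatives is $0$, so they vanish on the support of $\lambda$. ∎

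States exist, because in the cell from Lemma 6(3) we can take $z_i=0$ and $z_j=1$ for $j\ne i$. Their values $R$ are bounded, because $H$ and the $c_i$ are. Let $\rho$ be the supremum of $R$ over all states of all cells of the class. The states with $R\ge\rho/2$ form a compact set, so the supremum is attained. By Lemma 8, $\log\rho$ is the maximum of the weighted entropy.

States are first-order definable in $\mathfrak R=(\mathbb R,+,\cdot,<,2^{\mathbb Z})$. We use the following theorem of van den Dries [7]; see [1] for an effective proof. The theory of $\mathfrak R$ is decidable. It is completely axiomatized by saying that the field is real closed, and that the predicate is a group of positive elements which contains $2$ and meets each interval $(x/2,x]$, $x>0$, exactly once. It has quantifier elimination after adding predicates for the groups $2^{m\mathbb Z}$ and the function $\lfloor\cdot\rfloor_2$ that rounds positive numbers down to a power of two and sends all others to $0$.

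We need two known consequences, whose proofs we include. Definability is always without parameters.

**Lemma 9.**

1. *A real number definable in $\mathfrak R$ is algebraic and can be computed from its definition.*
2. *If $X\subseteq\mathbb Z^l$ and $\{(2^{k_1},\dots,2^{k_l}):k\in X\}$ is definable in $\mathfrak R$, then $X$ is effectively Presburger-definable.*

*Proof.* 1. The real algebraic numbers with $2^{\mathbb Z}$ satisfy the axioms. So the definition is satisfied there by a root of some non-zero integer polynomial, and this sentence transfers to $\mathfrak R$. We find the polynomial and an isolating interval by search.

2. Consider a sum $F(k)=\sum_ia_i2^{L_i(k)}$ with non-zero rationals $a_i$ and integer linear forms $L_i$. We claim that $\mathbb Z^l$ splits into finitely many Presburger sets, on each of which either $F=0$, or $F/(a2^{L})\in[\frac12,2]$ for a fixed rational $a$ and linear form $L$. Where one $L_i$ exceeds all the others by a sufficiently large constant, its summand dominates. Elsewhere, two of the forms differ by one of finitely many constants. We then merge the two summands and use induction.

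Hence sign conditions on such sums are Presburger-definable. On a piece with $F>0$, the value $\lfloor F\rfloor_2$ is one of finitely many terms $2^{L+c}$, and sign conditions determine which. By induction, every term of the expanded language is piecewise such a sum. All atomic formulas are therefore Presburger-definable, and quantifier elimination finishes the proof. ∎

In particular, $\rho$ is algebraic and computable. The third term of (1) comes from the nearly optimal states. For $t\in\mathbb N$ and a state with profile $p$, put

$$k_j=\min(t,-\log z_j),\qquad a_\tau=\min(t,\lfloor-\log p_\tau\rfloor),$$

where $-\log0=\infty$, and define

$$\beta_t=\sum_{j,\tau}k_jv_{j\tau}a_\tau-\sum_{i,j}g_{ij}k_ik_j .$$

The first sum estimates the entropy gained by adding $k_j$ copies of each $v_j$, and the second is their quadratic cost. Uniformly over all states,

$$-\log(p_\tau+2^{-t})=a_\tau+O(1),\qquad|\beta_t-\beta_{t'}|=O(t(t-t'))\quad\text{for }t'\le t.\tag{4}$$

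Let $V(t)$ be the maximum of $\beta_t$ over all states of all cells of the class with $R\ge(1-2^{-t})\rho$.

**Lemma 10.** *$V(t)=\alpha t^2+O(t)$ for a computable rational $\alpha$.*

*Proof.* For each cell, consider the set of triples $(t,k,a)$ that arise from states with $R\ge(1-2^{-t})\rho$. Lemma 9(2) applies to it, because $2^{-k_j}=\max(2^{-t},z_j)$ and $2^{-a_\tau}$ is the least power of two that is at least $\max(2^{-t},p_\tau)$. So the set is effectively a finite union of linear sets.

All coordinates lie between $0$ and $t$, so every non-zero period has a positive $t$-coordinate. For each infinite linear set, normalize its non-zero periods to have $t$-coordinate $1$ and take their convex hull. Regard $\beta$ as a quadratic form in $(k,a)$, and let $\alpha$ be its largest value on these polytopes, over all cells. This number is rational and computable.

A triple with first coordinate $t$ lies within $O(1)$ of $t$ times a point of its polytope, apart from finitely many exceptions. Hence $V(t)\le\alpha t^2+O(t)$. Conversely, a positive multiple of a rational maximizer is an $\mathbb N$-combination of periods. This gives $V(t)\ge\alpha t^2-O(t)$ along an arithmetic progression. A state that qualifies for $t$ also qualifies for every $t'\le t$, so (4) extends the lower bound to all $t$. ∎

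From now on, $n$ is large and lies in the fixed class. Put

$$t=\Big\lfloor\log\frac n{\log n}\Big\rfloor,\qquad\varepsilon=2^{-t}.$$

Then $t\le n\varepsilon=O(t)$, so an error of $O(\varepsilon)$ per element is harmless.

**Lemma 11.** *The maximum of $\Lambda(x)$ over $x\in S$ with $|x|=n$ is $-qn^2+n\log\rho+\alpha t^2+O(t)$.*

*Proof.* Let $x=b+\sum_iu_iv_i$ lie in a cell and satisfy $|x|=n$. Split $u=k+e$, where $k_i=\min(u_i,t)$, and put $\hat z=2^{-k}$. Then $M\sum_ie_i=n-O(t)$. We claim that

$$\Lambda(x)+qn^2=nH(x/n)+\sum_{i:\,e_i>0}e_i\log c_i(\hat z)-\sum_{i,j}g_{ij}k_ik_j-\sum_{i,j}g_{ij}e_ie_j+O(t).\tag{5}$$

Indeed, $Q(x)-qn^2=G(x)$, and

$$G(x)=2\sum_ie_i\Big(B(b,v_i)+\sum_jg_{ij}k_j\Big)+\sum_{i,j}g_{ij}k_ik_j+\sum_{i,j}g_{ij}e_ie_j+O(t).$$

In the last sum of $\Lambda$, the elements counted by $b+\sum_ik_iv_i$ contribute $O(t)$ by (2). For each other element, replacing $2^{-x}=y(2^{-u})$ by $y(\hat z)$ changes the contribution by $O(\varepsilon)$. This follows from (3) and $|2^{-u_j}-\hat z_j|\le\varepsilon$. So (5) holds.

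*Upper bound.* Put $z_j=0$ if $u_j\ge t$, and $z_j=2^{-u_j}$ otherwise. Then $e_i>0$ implies $z_i=0$. For $z_i=0$, (3) and Lemma 6(2) give

$$c_i(\hat z)=\begin{cases}c_i(z)(1+O(\varepsilon))&\text{if }i\text{ is active for }z,\\O(\varepsilon^{2M})&\text{otherwise.}\end{cases}\tag{6}$$

If no index is active, (5) yields $\Lambda(x)+qn^2\le-\Omega(nt)$, which suffices. Otherwise, take the state $(\lambda,z,R)$ from Lemma 8. The vector $k$ in its $\beta_t$ is the present one. Put $\pi_\tau=(p_\tau+\varepsilon)/(1+|T|\varepsilon)$, and let $\mathrm{KL}\ge0$ be the relative entropy of $x/n$ with respect to $\pi$. By (4),

$$\begin{aligned}nH(x/n)&=-\sum_\tau x_\tau\log\pi_\tau-n\,\mathrm{KL}\\&=-\sum_ie_i\log(p+\varepsilon)^{v_i}+\sum_{j,\tau}k_jv_{j\tau}a_\tau-n\,\mathrm{KL}+O(t).\end{aligned}$$

Let $\bar R=\max(R,\rho/2)$. Whenever $e_i>0$, we have $c_i(\hat z)/(p+\varepsilon)^{v_i}\le\bar R^M(1+O(\varepsilon))$. For active $i$, this follows from (6) and Lemma 8. For the other $i$, it follows from (6) and $(p+\varepsilon)^{v_i}\ge\varepsilon^M$. Since all $g_{ij}\ge0$, we can drop the last sum in (5) and obtain

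$$\Lambda(x)+qn^2\le n\log\bar R+\beta_t-n\,\mathrm{KL}+O(t).\tag{7}$$

Let $t'\in\{0,\dots,t\}$ be maximal with $R\ge(1-2^{-t'})\rho$, and put $\Delta=t-t'$. By (4) and Lemma 10,

$$\beta_t\le V(t')+O(t\Delta)\le\alpha t^2+O(t(\Delta+1)).$$

If $\Delta=0$, we are done because $\bar R\le\rho$. If $\Delta>0$, then $\bar R\le(1-2^{-t'-1})\rho$, and hence

$$n\log\bar R\le n\log\rho-n\varepsilon2^{\Delta-1}\le n\log\rho-t2^{\Delta-1}.$$

This loss absorbs the term $O(t\Delta)$ up to $O(t)$.

*Lower bound.* Take a state $(\lambda,z,R)$ attaining $V(t)$, with its vectors $k$ and $a$. Put $m=(n-|b|)/M-\sum_jk_j$. Round the numbers $\lambda_im$ up or down to integers $e_i$ with sum $m$, and let $u=k+e$. Since $\lambda_i>0$ implies $k_i=t$, this agrees with the splitting used in (5). The support of $e$ consists of active indices, so $\sum g_{ij}e_ie_j=0$.

We have $z_j\le\hat z_j\le z_j+\varepsilon$. For $\lambda_i>0$, (3) therefore gives $c_i(\hat z)\ge c_i(z)(1-O(\varepsilon))$ and $|\log c_i(\hat z)|=O(t)$. Consequently,

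$$\sum_{i:\,e_i>0}e_i\log c_i(\hat z)\ge Mm\,(\log R-H(p))-O(t).$$

Next, $x=Mm\,p+\sum_jk_jv_j+O(1)$. So $x_\tau/n\le p_\tau+C\varepsilon$ for a constant $C\ge1$. Using (4) and $p_\tau\log(1+C\varepsilon/p_\tau)=O(\varepsilon)$, we get

$$nH(x/n)\ge-\sum_\tau x_\tau\log(p_\tau+C\varepsilon)\ge Mm\,H(p)+\sum_{j,\tau}k_jv_{j\tau}a_\tau-O(t).$$

Now (5) gives $\Lambda(x)+qn^2\ge Mm\log R+V(t)-O(t)$. Since $R\ge(1-\varepsilon)\rho$ and $Mm=n-O(t)$, this is at least $n\log\rho+\alpha t^2-O(t)$. ∎

We have $t^2=\log^2(n/\log n)+O(\log n)$. Lemmas 4, 6 and 11 thus prove our main result.

**Theorem 12 (Model Counting).** *Given a formula $\Phi$, one can compute a modulus $M$ and decide which residue classes modulo $M$ contain infinitely many sizes of models of $\Phi$. For each such class, one can compute rationals $q\ge0$ and $\alpha$ and a real algebraic $\rho>0$ such that, for all sufficiently large $n$ in the class,*

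$$\log P_n(\Phi)=-qn^2+n\log\rho+\alpha\log^2\frac n{\log n}+O(\log n).$$

## 5 Reasoning with Negligible Error

**Theorem 13.** *The o-entailment problem is decidable for formulas, and in particular for Statistical $\mathcal{ALC}$. Moreover, one can compute a modulus such that, on each residue class where $P_n(\neg\Psi\mid\Phi)$ is defined infinitely often, it is eventually*

$$0,\qquad2^{-\Theta(n^2)},\qquad2^{-\Theta(n)},\qquad2^{-\Theta(\log^2n)},\qquad\text{or at least }n^{-O(1)},$$

*and one can decide which case applies.*

*Proof.* Apply Theorem 12 to $\Phi$ and to $\Phi\wedge\neg\Psi$, and pass to a common modulus. Consider a class in which $\Phi$ has arbitrarily large models. If $\Phi\wedge\neg\Psi$ does not, we are in the first case. Otherwise, subtract the two expansions. If the triples $(q,\rho,\alpha)$ agree, we are in the last case. If they differ, the leading term of the difference is negative, because a probability is at most $1$. This term selects one of the three middle cases. Hence $\Phi$ o-entails $\Psi$ iff the last case occurs in no class. ∎

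The proof of Theorem 12 also describes the typical models. Let $\mathcal P$ be the set of profiles of states with $R=\rho$, collected over all residue classes, each with its own $\rho$. By Lemma 8, these are exactly the profiles that maximize the weighted entropy for some class. The set $\mathcal P$ is compact, and we can compute a definition of it in $\mathfrak R$.

**Proposition 14 (Weighted Maximum Entropy).** *For every $\eta>0$, the count vector $x$ of a random $n$-element model of $\Phi$ satisfies $\operatorname{dist}(x/n,\mathcal P)<\eta$, except with exponentially small probability.*

*Proof.* Suppose $\operatorname{dist}(x/n,\mathcal P)\ge\eta$, and follow the upper bound in Lemma 11. We show that $\Lambda(x)+qn^2\le n\log\rho-\Omega(n)$. This is immediate if no index is active. Otherwise we use (7), where $\beta_t=O(t^2)$. If $\operatorname{dist}(p,\mathcal P)\ge\eta/2$, then $\bar R$ is bounded away from $\rho$ by compactness. If not, then $x/n$ has distance at least $\eta/3$ from $\pi$ for large $n$, and $\mathrm{KL}$ is bounded away from $0$ by Pinsker's inequality. Now sum over $x$ using Lemma 4, and compare with Theorem 12. ∎

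These results transfer to individuals. Let $C,D$ be concepts, and suppose that $\Phi$ implies $[D]\ge1$. By adding a trivial conjunct, we may assume that $C$ and $D$ occur in $\Phi$. For a new individual name $a$, the random-worlds *degree of belief* in $C(a)$ is the limit, if it exists, of $b_n=P_n(C(a)\mid\Phi\wedge D(a))$. Write $p(D)=\sum_{\tau\models D}p_\tau$.

**Corollary 15 (Degrees of Belief).** *Under these assumptions, the following hold.*

1. *If $\Phi$ o-entails $(C\mid D)[\ell,\ell']$, then all limit points of $b_n$ lie in $[\ell,\ell']$. The endpoints of the intersection of all such intervals can be computed to any precision.*
2. *It is decidable whether $p(D)>0$ throughout $\mathcal P$ and $p(C\sqcap D)/p(D)$ is constant on $\mathcal P$. If so, the degree of belief exists and equals this constant, which is a computable algebraic number.*

*Proof.* Summing over the interpretations of $a$ gives $b_n=\mathbb E[C\sqcap D]/\mathbb E[D]$, where $\mathbb E[\cdot]$ is the expected size of a concept in a random model of $\Phi$. The denominator is at least $1$. Models violating the conditional contribute at most $n$ times a negligible probability to either expectation. This proves the first claim. The endpoints are found by bisection with Theorem 13.

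The condition in part 2 is a sentence about $\mathfrak R$. If it holds, Proposition 14 shows that $\Phi$ o-entails arbitrarily small intervals around the constant. Apply part 1 and Lemma 9(1). ∎

## 6 Undecidable Problems

We now show that Theorem 13 extends neither to a-entailment nor to qualified number restrictions. Both proofs reduce from the solvability of Diophantine equations over $\mathbb N$, which is undecidable [14]. Apart from $P_n$ and $\theta$, the notation of this section is independent of the preceding ones.

We write $\mathrm{no}(C,D)$ for the GCI $C\sqsubseteq\forall r'.\neg D$, where each use has its own new role name $r'$. Given the extensions of $C$ and $D$, it holds with probability $2^{-[C][D]}$.

**Lemma 16.** *From a Diophantine equation one can compute quadratic polynomials $Q_0,\dots,Q_m$ in $j=(j_1,\dots,j_d)$ with the following properties. They have natural coefficients and no constant term, and each contains all monomials $j_a^2$. Moreover:*

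1. *If the equation is unsolvable, then for every $j\in\mathbb N^d$ some $i\ge1$ has $Q_i(j)\le Q_0(j)$.*
2. *If it is solvable, then for every integer $h\ge1$ there is a $j$ with $|j|=O(h)$ and $Q_i(j)\ge Q_0(j)+h$ for all $i\ge1$.*

*Proof.* Using auxiliary variables, write the equation as a system of quadratic equations $E(x)=\sum e_{il}x_ix_l+\sum e_ix_i+e_0=0$ with integer coefficients. Let $j=(x,y,s,t)$, and put $\tilde E=\sum e_{il}y_ix_l+t(\sum e_ix_i+e_0)$. Let $R_1,\dots,R_m$ list the polynomials

$$s\pm(y_i-tx_i),\qquad t-s\sum_{i,l}|e_{il}|x_l\pm\tilde E.$$

If all are positive at $j$, then $|tE(x)|\le|\tilde E|+s\sum|e_{il}|x_l<t$ for each $E$, so $x$ is a solution. Conversely, given a solution $x$, take $s=h$, $t=\kappa h$ and $y=tx$. For a sufficiently large constant $\kappa$, all $R_i$ are at least $h$. Choose $Q_0$ with sufficiently large coefficients and put $Q_i=Q_0+R_i$. ∎

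The idea of the next construction is to let the binary expansion of $n$ select a tuple $j$. The model then chooses a colour $i$, at a cost of $2^{-Q_i(j)}$.

**Theorem 17.** *The a-entailment problem is undecidable for $\mathcal{ALC}$ TBoxes and GCIs. More precisely, no algorithm, given a TBox $\mathcal T$ with models of every size and a concept name $K_0$, separates the cases*

$$\lim_nP_n(K_0\sqsubseteq\bot\mid\mathcal T)=1\qquad\text{and}\qquad\liminf_nP_n(K_0\sqsubseteq\bot\mid\mathcal T)=0.$$

*Proof.* Take the polynomials from Lemma 16. Count monomials with multiplicity, and let $c$ bound the number of monomials in each $Q_i$. For $1\le a\le d$, put

$$F_a=A_0\sqcap\dots\sqcap A_{a-1}\sqcap\neg A_a\sqcap\forall s_1.\neg J_1\sqcap\dots\sqcap\forall s_a.\neg J_a.$$

The TBox $\mathcal T$ consists of the following axioms.

- (T1) The *colours* $K_0,\dots,K_m$ partition $K$. Also $J_a\sqsubseteq K$ for all $a$, $L\sqsubseteq K$, and $L'\sqsubseteq L\sqcap\neg K_0$.
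- (T2) $K\equiv\forall r.\neg K\sqcap\neg F_1\sqcap\dots\sqcap\neg F_d$.
- (T3) For each monomial $j_aj_b$ of $Q_i$, the GCI $\mathrm{no}(K_i\sqcap J_a,J_b)$. For each monomial $j_a$ of $Q_i$, the GCI $K_i\sqcap J_a\sqsubseteq A$ with a new name $A$.
- (T4) $\mathrm{no}(L,L)$ and $\mathrm{no}(L',L')$.
- (T5) For all $i\ne i'$, $(m+1)(c+1)$ copies of $\mathrm{no}(K_i,K_{i'})$.

*Weights.* A *skeleton* is an interpretation of the names in (T1) that satisfies (T1). Put $k=[K]$ and $j_a=[J_a]$. Its *weight* is the probability of $\mathcal T$ given the skeleton. In a random model, each skeleton occurs with probability proportional to its weight.

The concepts $F_a$ are disjoint. So, given a skeleton, each element independently satisfies the right side of (T2) with probability

$$\xi=2^{-k}\varphi(j),\qquad\varphi(j)=1-\sum_{a=1}^d2^{-(a+1+j_1+\dots+j_a)}\in[\tfrac12+2^{-d-1},1).$$

Thus (T2) contributes the factor $\xi^k(1-\xi)^{n-k}$. All weights are positive, so $\mathcal T$ has models of every size.

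Call a skeleton *pure* of colour $i$ if $K=K_i\ne\emptyset$. The total weight of the pure skeletons with parameters $i,k,j$ is

$$Z_i(k,j)=\binom nk\xi^k(1-\xi)^{n-k}\cdot2^{-Q_i(j)}\prod_a\binom k{j_a}\cdot\theta(k)\cdot\begin{cases}1&i=0,\\\gamma(k)&i\ge1,\end{cases}$$

where $\gamma(k)=\theta(k)^{-1}\sum_l\binom kl2^{-l^2}\theta(l)$. Since $\theta$ grows faster than every polynomial, $\gamma(k)\to\infty$. Since $\theta(l)\le2^l$, each summand with $l>\log k+1$ is at most $1/l!$. Hence $\gamma(k)\le\theta(\lceil\log k\rceil+1)+3$.

*The skeleton is pure with probability tending to $1$.* For fixed $k$ there are polynomially many skeletons, each of exponentially small weight. A pure skeleton with $k=\lceil\log n\rceil$ and empty $J_a$ and $L$ has weight $2^{-O(\log^2n)}$. So $k\to\infty$ in probability.

Suppose that $\mu\ge1$ elements of $K$ lie outside a largest colour class $K_i$. Give them colour $i$, and empty $L'$ if $i=0$. This frees at least $(c+1)\mu k$ coins in (T5) and fixes at most $c\mu k$ further coins in (T3). So the weight grows by a factor of at least $2^{\mu k}$. A pure skeleton arises in this way from at most $(2mk)^\mu$ skeletons. For given $k$, the ratio of impure to pure weight is therefore at most $\sum_{\mu\ge1}(2mk2^{-k})^\mu$, which tends to $0$.

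*Unsolvable equation.* By Lemma 16(1), $Z_0(k,j)\le\gamma(k)^{-1}\sum_{i\ge1}Z_i(k,j)$. Hence $P_n(K_0\sqsubseteq\bot\mid\mathcal T)\to1$.

*Solvable equation.* For large $h$, take $j^*$ from Lemma 16(2), and put

$$k^*=2^{h^2},\qquad\xi^*=2^{-k^*}\varphi(j^*),\qquad n=\lceil k^*/\xi^*\rceil.$$

Then $k^*$ is the mode of the binomial distribution with parameters $n,\xi^*$. By Chebyshev's inequality it has probability $\Omega(1/\sqrt{k^*})$. So $Z_0(k^*,j^*)\ge2^{-O(h^2)}$. For $i\ge1$,

$$Z_i(k^*,j^*)/Z_0(k^*,j^*)\le2^{-h}\gamma(k^*)\le2^{-h+O(\log^2h)}\to0.$$

Now let $(k,j)\ne(k^*,j^*)$, and put $\nu=n\xi$ and $\kappa=1+2^{-d}$. We have $k^*\le n\xi^*<k^*+1$ and $\kappa/2\le\varphi(j)/\varphi(j^*)\le2/\kappa$. Thus $k<k^*$ implies $\nu\ge\kappa k^*$, and $k>k^*$ implies $\nu\le k/\kappa$.

If $k=k^*$, then $j\ne j^*$. Compare the two strictly increasing sequences of exponents $a+1+j_1+\dots+j_a$ in $\varphi(j)$ and $\varphi(j^*)$. At their first difference, let $l$ be the smaller exponent. Then $l=O(h)$, and $|\varphi(j)-\varphi(j^*)|\ge2^{-l-d}$.

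In all three cases, $|k-\nu|\ge2^{-O(h)}\max(k,\nu)$ and $\max(k,\nu)\ge\max(k,k^*)$. For large $h$, Chernoff's bound gives

$$\binom nk\xi^k(1-\xi)^{n-k}\le\exp\Big(-\frac{(k-\nu)^2}{2\max(k,\nu)}\Big)\le\exp\big(-\sqrt{\max(k,k^*)}\big).$$

Since $Q_i(j)\ge\sum_aj_a^2$, the other factors of $Z_i(k,j)$, summed over $i$ and $j$, are at most $(m+1)\theta(k)^{d+1}\gamma(k)=2^{O(\log^2(k+1))}$. All pairs $(k,j)\ne(k^*,j^*)$ together therefore have weight at most $\exp(-(k^*)^{1/3})=o(Z_0(k^*,j^*))$. Along these $n$, the skeleton is pure of colour $0$ with probability tending to $1$. ∎

Theorem 17 also holds for assertions about an individual. For new names $r'$ and $a$, the assertion $(\forall r'.\neg K_0)(a)$ has probability $2^{-[K_0]}$ given the skeleton. Its probability given $\mathcal T$ thus tends to $1$ in the unsolvable case and has limit inferior $0$ in the solvable case.

Finally, let $({=}1\,s.C)$ denote the elements with exactly one $s$-successor in $C$.

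**Theorem 18.** *The o-entailment problem is undecidable for formulas whose concepts may contain restrictions $({=}1\,s.C)$.*

*Proof.* Given an integer polynomial $D(j_1,\dots,j_d)$, write $1-2D^2$ as a sum of $N$ terms $\pm\mu$, where each $\mu$ is a monic monomial of degree at most $\delta$. Fix sets $J_a$ of sizes $j_a$. An element satisfies $\forall s.\neg J_a$ with probability $2^{-j_a}$, and $({=}1\,s.J_a)$ with probability $j_a2^{-j_a}$. Conjoin $\delta$ such concepts for each $a$, all with different role names. For each $\mu$, this yields a concept $E_\mu$ of probability $\mu(j)2^{-\delta|j|}$.

Choose a power of two $N'\ge N$, and use new concept names to split the domain into $2N'$ equally likely classes. Assign one class to each term. Define a concept $E$ that agrees on this class with $E_\mu$ for a term $+\mu$, and with $\neg E_\mu$ for a term $-\mu$. If $N^-$ terms are negative, let $E$ be $\top$ on $N'-N^-$ further classes and $\bot$ on the rest. Each element then independently satisfies $E$ with probability

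$$F(j)=\frac12+\frac{2^{-\delta|j|}}{2N'}\big(1-2D(j)^2\big).$$

Let $\mathcal T_0=\{\mathrm{no}(J_a,J_a):a\le d\}$. With a new name $A$, put $\Psi=(\top\sqsubseteq E)$ and $\Phi=\mathcal T_0\wedge(\Psi\vee\top\sqsubseteq A)$.

Given $\mathcal T_0$, the event $\top\sqsubseteq A$ has probability $2^{-n}$ and is independent of $\Psi$. The probability of $\Psi$ is the mean of $F(j)^n$, and by Example 2 each fixed $j$ has probability at least $2^{-O(\log^2n)}$. If $D$ has a root $j$, then $F(j)>1/2$, and $P_n(\neg\Psi\mid\Phi)$ is exponentially small. Otherwise $F<1/2$ everywhere, and $P_n(\Psi\mid\Phi)\le1/(2-2^{-n})\le2/3$. ∎

## 7 Related Work

Baader and Ecke [2] and Bednarczyk [5] determined the complexity of consistency for the logics of [16]. Our formulas are a variant of the extended cardinality constraints in [2]. Those results concern the existence of models.

The closest predecessor of Proposition 14 and Corollary 15 is the concentration theorem of Grove, Halpern and Koller [9]. Their language has nested proportion terms and approximate comparisons, which we do not treat, but their theorem is restricted to unary predicates. For our language, entropy maximization survives the addition of roles once the quadratic term has been minimized and the weights $c_i(z)$ are included. The undecidability results of [10] use full first-order logic, whereas Theorem 17 needs only $\mathcal{ALC}$.

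Summing over count vectors, as in Lemma 4, is standard in first-order model counting [4, 12]. For a fixed two-variable sentence, it gives the exact count for each given $n$ in polynomial time, but it does not decide asymptotic questions. Tousinejad and Koponen [17] classify first-order limit laws for a family of Markov logic networks with one unary and one binary predicate and quantifier-free constraints. A quadratic phase function and classes of logarithmic size already occur in their analysis. Their queries range over all of first-order logic, while we allow arbitrarily many concept and role names, nested quantifiers and statistical constraints.

Axiom (T2) is a perturbed definition of a kernel in a digraph. Le Bars [13] used variants of kernels to refute zero-one laws. The encoding of polynomials by the probabilities $2^{-j}$ and $j2^{-j}$ in Theorem 18 was used for Markov chains by van der Meyden and Patra [15].

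## 8 Conclusions

The number of models of a Statistical $\mathcal{ALC}$ knowledge base is determined, up to a polynomial factor, by three computable constants for each residue class of the domain size. This makes random-worlds entailment with negligible error decidable. It also yields exact degrees of belief whenever the profiles of maximum weighted entropy give the condition positive mass and agree on the query. Almost sure entailment is undecidable even without statistical statements.

We have not bounded the complexity of our procedure, which relies on quantifier elimination in $\mathfrak R$. We also leave open whether it extends to role inclusions. These introduce powers of three alongside powers of two, so the theorem of van den Dries no longer applies.
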